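# Robustness to a lying comparison oracle on OneMax is governed by the number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Voting algorithm solves OneMax from a single round of tournaments, even when a constant fraction of the results are reversed at random. We ask what fraction can be tolerated when an adversary chooses which results to reverse. For one round we determine the answer exactly. It is asymptotic to $1/\sqrt{2\pi n}$ on strings of length $n$, and is attained by Voting when each string plays against its complement. For $r$ rounds of comparisons the answer is $\Theta(n^{-1/(2r)})$, with constants independent of $n$ and $r$. Logarithmically many rounds are therefore necessary and sufficient to tolerate some constant fraction of lies. With unlimited rounds the answer is $1/4+O(1/n)$. Only comparisons are counted, and our multi-round algorithms use exponential computation between them.

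*Keywords:* Voting, Adversarial noise, Black box complexity, Searching with lies

## 1. Introduction

In the OneMax problem, the fitness of a string of length $n$ is the number of positions in which it agrees with a hidden target. Many evolutionary algorithms use the fitness only to decide tournaments. Such an algorithm can be regarded as putting pairs of strings to an *oracle*, which names a winner for each pair. The comparisons of one generation can be made in parallel, and we call them a *round*.

The Voting algorithm of Rowe and Aishwaryaprajna [1] uses just one round. It holds $O(n\ln n)$ tournaments between random strings and returns the bitwise majority of the winners. In [2], the same authors show that it copes with several kinds of noise. One of these is a *deceptive oracle*, which reverses each result independently with probability $l<1/7$. They also stress that the algorithm needs no adaptation.

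The oracle of [2] does not choose when to lie. We ask what happens if it can. Is there a more robust one-round method than a majority vote, and how much robustness is lost by not adapting? We call the largest fraction of lies that can be withstood the *tolerance*, and determine it in three settings:

- *One round.* The tolerance is exactly $2^{-n}\binom{n-1}{\lfloor (n-1)/2\rfloor}$. Voting on complementary pairs attains it, and the original algorithm falls short by a factor tending to $\sqrt2$ (Theorems 1 and 2).
- *Several rounds.* With $r$ rounds the tolerance is $\Theta(n^{-1/(2r)})$, uniformly in $r$ (Theorem 3). This is our main result.
- *Unlimited rounds.* The tolerance lies between $1/4$ and $1/4+O(1/n)$. Against $L$ lies, $4L+O(\sqrt{nL}+n)$ comparisons suffice (Theorem 4).

Adversarial noise has been considered for search heuristics by Doerr [3]. There the adversary controls a random selection of the evaluations, and the results are exponential upper bounds on runtimes.

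Our problem is a Rényi–Ulam game with restricted questions (see [4] for a survey, and [5] for other restrictions). If arbitrary yes/no questions are allowed, the limiting tolerance is $1/4$ in one round and $1/3$ with unlimited rounds [6,7]. Gupta, Guruswami and Zhang [8] showed that a constant number of rounds suffices for any fraction below $1/3$. Comparisons behave quite differently (refer to Table 1).

A comparison is also a one-bit linear measurement of the target. One-bit compressed sensing with adversarial sign flips has been studied for Gaussian measurements [9,10]. In particular, Matsumoto and Mazumdar [10] recover a unit vector to within $O(\tau\sqrt{\ln(1/\tau)})$ when a fraction $\tau$ of sufficiently many signs is flipped. This suggests the order of our one-round result, but not its exact value. Baraniuk et al. [11] obtain geometric convergence by centring each batch of measurements on the current estimate, and we borrow this idea. We have to realise it with coefficients in $\{-1,0,1\}$ and no adjustable threshold, and to recover from rounds in which every reply is false.

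**Table 1.** Tolerance for large $n$.

| Rounds | Arbitrary yes/no questions | OneMax comparisons |
|---|---|---|
| $1$ | $1/4$ [7] | $(1+o(1))/\sqrt{2\pi n}$ [Theorem 2] |
| $r$ | between $1/4$ and $1/3$, tending to $1/3$ as $r$ grows [8] | $\Theta(n^{-1/(2r)})$ [Theorem 3] |
| unlimited | $1/3$ [6,7] | $1/4+O(1/n)$ [Theorem 4] |

## 2. The Voting algorithm

Let $n\ge2$. We write strings as elements of $\{-1,1\}^n$, the target as $z$, the fitness as $f$, and Hamming distance as $H$. The indicator function is $[\cdot]$, and $\mathbf e_i$ is the $i$th unit vector.

As in [2], the correct winner of the pair $(x,y)$ is $x$ if $f(x)>f(y)$, and $y$ otherwise. With $a=(x-y)/2$ we have $f(x)-f(y)=a\cdot z$. We may therefore identify a comparison with a vector $a\in\{-1,0,1\}^n$, whose correct reply is $[a\cdot z>0]$. Every such vector arises from some pair.

A comparison *separates* two strings if its correct replies for these two targets differ. A reply *contradicts* $w$ if it would be incorrect for the target $w$. Multiplying all strings and comparisons coordinatewise by a fixed string changes no reply, so we may take any one chosen string to be $\mathbf 1=(1,\dots,1)$.

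In each round the algorithm submits a list of comparisons, which may depend on earlier replies. The oracle knows the target and the algorithm, and sees the whole list before answering. It may lie at most $L$ times during the run.

Algorithm 1 is the Voting algorithm, together with a variant which we call *mirrored*, after the similar device in evolution strategies [12].

**Algorithm 1:** The Voting algorithm.

```
Let V = (0, ..., 0);
repeat μ times
    Draw x uniformly at random;
    Draw y uniformly at random (mirrored version: let y = -x);
    Add the reported winner of (x, y) to V;
end
Return the signs of V, breaking ties at random;
```

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs and $S_k=\sigma_1+\dots+\sigma_k$. Put $\operatorname{sgn}(0)=-1$, and define

$$\beta_k=\Pr(S_{k-1}\in\{0,1\})=\frac1{2^{k-1}}\binom{k-1}{\lfloor (k-1)/2\rfloor}.$$

The usual estimates for central binomial coefficients give $1/\sqrt{2k}\le\beta_k\le1/\sqrt k$ and $\beta_k\sim\sqrt{2/(\pi k)}$. The following lemma is a standard fact about influences [13, Chapter 2].

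**Lemma 1.** *(a) For each $i\le k$, $\mathrm E[\sigma_i\operatorname{sgn}(S_k)]=\beta_k$.*

*(b) Let $F=\operatorname{sgn}(\alpha_0+\sum_{i=1}^k\alpha_i\sigma_i)$, with real coefficients. Flipping one uniformly chosen $\sigma_i$ changes $F$ with probability at most $\beta_k$.*

**Proof.** If a $\pm1$-valued function $F$ is non-decreasing in $\sigma_i$, then flipping $\sigma_i$ changes it with probability $\mathrm E[\sigma_iF]$. For $\operatorname{sgn}(S_k)$, the change occurs exactly when the other signs sum to $0$ or $1$. This proves (a), and summing over $i$ gives $\mathrm E|S_k|=k\beta_k$. In (b) we may assume $\alpha_1,\dots,\alpha_k\ge0$. The probability is then $\mathrm E[S_kF]/k\le \mathrm E|S_k|/k$. □

**Theorem 1.** *Let $\beta=\beta_{2n}$ for the Voting algorithm, and $\beta=\beta_n$ for its mirrored version. Let $c>0$, $0<\eta<1$ and $\mu\ge8(c+1)\eta^{-2}n\ln n$.*

*(a) If $L\le(1-\eta)\beta\mu/2$, the algorithm returns the target with probability at least $1-n^{-c}$, against every oracle.*

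*(b) If $L\ge(1+\eta)\beta\mu/2$, some oracle makes it fail with probability at least $1-n^{-c}$.*

**Proof.** Take $z=\mathbf 1$. Bit $i$ of a correct winner is

$$\frac{x_i+y_i}2+\frac{x_i-y_i}{2}\,\operatorname{sgn}\Big(\sum_jx_j-\sum_jy_j\Big).$$

This has mean $\beta$ by Lemma 1(a), applied to the $2n$ signs $x_j,-y_j$, or to the $n$ signs $x_j$ in the mirrored version.

Let $V_i^*$ be the total that correct replies would give at position $i$. Since $\beta^2\ge1/(4n)$, Hoeffding's inequality shows that each of the events $V_i^*\le(1-\eta)\beta\mu$ and $V_i^*\ge(1+\eta)\beta\mu$ has probability at most

$$\exp(-\eta^2\beta^2\mu/2)\le n^{-c-1}.$$

A lie changes each total by at most 2, so (a) follows from the union bound.

For (b), the oracle reverses tournaments whose winner has first bit $1$ and whose loser has first bit $-1$, for as long as it is allowed to. If it tells $L$ lies, then $V_1=V_1^*-2L$, which is negative unless $V_1^*\ge(1+\eta)\beta\mu$. Otherwise $V_1$ is the sum of $\min\{x_1,y_1\}$ over all tournaments. This sum has mean at most $-\mu/2$, and is non-negative with probability at most $e^{-\mu/8}\le n^{-c-1}$. Hence $\Pr(V_1\ge0)\le2n^{-c-1}\le n^{-c}$. □

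## 3. OneMax with a lying oracle

A deterministic algorithm *withstands* $L$ lies if it returns the target for every target and every oracle that lies at most $L$ times. The tolerance $\varepsilon_r(n)$ is the supremum of $L/T$ over algorithms that withstand $L$ lies using at most $T$ comparisons in at most $r$ rounds. We write $\varepsilon_\infty(n)$ when the rounds are unlimited. Each of our impossibility results also bounds the failure probability of randomised algorithms.

### 3.1. One round

**Theorem 2.** *We have $\varepsilon_1(n)=\beta_n/2$. Moreover, a randomised one-round algorithm with at most $T$ comparisons fails, for some target and some oracle with at most $L$ lies, with probability at least*

$$\frac12\Big(1-\frac{\beta_nT}{2L+1}\Big).$$

**Proof.** Draw $w$ uniformly, flip a uniformly chosen bit to obtain $w'$, and choose the target from $\{w,w'\}$ by a fair coin. Let $\Delta$ be the number of submitted comparisons that separate $w$ and $w'$. By Lemma 1(b), $\mathrm E\Delta\le\beta_nT$.

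If $\Delta\le2L$, the oracle answers the first $\lfloor\Delta/2\rfloor$ of these as for $w$, and all other comparisons as for $w'$. This takes at most $L$ lies and reveals nothing about the coin. If $\Delta>2L$, it answers correctly. Markov's inequality gives the failure probability, and hence $\varepsilon_1(n)\le\beta_n/2$.

Conversely, run mirrored Voting with every string used exactly $j$ times as $x$, so that $T=j2^n$. Correct replies give $V=\beta_nTz$. The algorithm therefore withstands any $L<\beta_nT/2$, and we let $j\to\infty$. □

No other choice of pairs, and no other way of combining the results, can thus improve on the threshold of mirrored Voting.

### 3.2. Several rounds

**Theorem 3.** *For all $n\ge2$ and $r\ge1$,*

$$2^{-20}\,n^{-1/(2r)}\le\varepsilon_r(n)\le3\,n^{-1/(2r)}.$$

*The lower bound is attained with $O(r\,n^{1+1/(2r)})$ comparisons.*

In particular, $\lceil\ln n\rceil$ rounds and $O(n\ln n)$ comparisons suffice for a constant tolerance, while $o(\ln n)$ rounds never do. We have not tried to optimise the constants.

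We start with the oracle's strategy, which is to commit to the target gradually. The use of random blocks follows Peres's proof of the noise stability of weighted majority [14].

**Lemma 2.** *Let $K=\lfloor n^{1/r}\rfloor$. A randomised $r$-round algorithm with at most $T$ comparisons fails, for some target and some oracle with at most $L$ lies, with probability at least $1/2-\beta_KT/(L+1)$.*

**Proof.** Let $B_0$ consist of the first $K^r$ positions. For $j=1,\dots,r$, divide $B_{j-1}$ into $K$ equal consecutive blocks, and let $B_j$ be a uniformly chosen one. Draw $z^1$ uniformly, and obtain $z^{j+1}$ from $z^j$ by redrawing the bits in $B_j$ uniformly. The target is $z=z^{r+1}$.

First consider an oracle with no limit on lies, which answers round $j$ as if the target were $z^j$. The bit of $z$ at the single position of $B_r$ is drawn after everything on which the replies depend. The algorithm therefore fails with probability at least $1/2$.

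To count the lies in round $j$, condition on the algorithm's random choices, on $z^1,\dots,z^{j-1}$ and $B_0,\dots,B_{j-1}$, and on the bits of $z^j$ outside $B_{j-1}$. This fixes the comparisons of the round. The string $z^j$ is still uniform on $B_{j-1}$, and $z$ is distributed as $z^j$ with one uniformly chosen block of $B_{j-1}$ redrawn.

We can generate this pair as follows. Draw two independent uniform fillings for each of the $K$ blocks, and let the signs $\sigma_1,\dots,\sigma_K$ select the fillings used in $z^j$. Then flip a uniformly chosen sign to obtain $z$. Given the fillings, $a\cdot z^j$ is an affine function of the signs. By Lemma 1(b), each comparison $a$ separates $z^j$ and $z$ with probability at most $\beta_K$.

The expected number of lies in the run is thus at most $\beta_KT$. Now make the oracle answer correctly once it has told $L$ lies. By Markov's inequality, this alters the run with probability at most $\beta_KT/(L+1)$. Averaging gives a fixed target and oracle with the stated property. □

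For the algorithm, we need comparisons that become more sensitive as the current estimate $u$ approaches the target. For $w\ne z$ define

$$\rho_u(z,w)=\min\Big\{1,\sqrt{H(z,w)/H(z,u)}\Big\},$$

with value 1 if $z=u$. Put $\kappa=2^{-13}$.

**Lemma 3.** *For every string $u$ there is a distribution on comparisons which separates any two strings $z\ne w$ with probability at least $\kappa\rho_u(z,w)$.*

**Proof.** Take $u=\mathbf 1$. With probability $1/2$, let $a=\mathbf e_i$ for a uniform $i$. Otherwise, choose $\lfloor n/2\rfloor$ disjoint pairs of positions uniformly. Independently give each pair the entries $(1,-1)$ or $(-1,1)$ with equal probability. An unpaired position receives $0$.

Write $k=H(z,w)$ and $d=H(z,u)$. If $k>n/2$, the first option already gives a separation probability of at least $1/4$. So suppose $k\le n/2$, and consider the second option.

A pair contributes $0$ or $\pm2$ to each of $a\cdot z$ and $a\cdot w$. Let $N_1,N_2,N_3,N_4$ count the pairs whose two contributions are of the form $\pm(2,2)$, $\pm(2,0)$, $\pm(0,2)$, $\pm(2,-2)$ respectively. Given the pairing,

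$$\tfrac12\,a\cdot z=X_1+X_2+X_4,\qquad \tfrac12\,a\cdot w=X_1+X_3-X_4,$$

where the $X_i$ are independent sums of $N_i$ uniform signs.

Every pair counted by $N_1$ contains a position where $z$ differs from $u$, so $N_1\le d$. The pairs counted by $N_2+N_3$ are those containing exactly one position where $z$ and $w$ differ. Hence $N_2+N_3\le k$, and

$$\mathrm E[N_2+N_3]=\Big\lfloor\frac n2\Big\rfloor\frac{2k(n-k)}{n(n-1)}\ge\frac k2.$$

It follows that $N_2+N_3\ge k/4$ with probability at least $1/3$. Fix such a pairing. We assume $N_2\ge k/8$, as the case $N_3\ge k/8$ is symmetric.

Let $g=\lceil\sqrt{N_2}/2\rceil\ge\sqrt k/6$. Since $\mathrm EX_2^4\le3N_2^2$, the Paley–Zygmund inequality gives $\Pr(|X_2|\ge g)\ge3/16$. The strings are separated on each of the disjoint events

$$\{X_2\ge g,\ X_3\le0,\ X_4\ge0,\ -g<X_1\le0\},$$
$$\{X_2\le-g,\ X_3\ge0,\ X_4\le0,\ 0<X_1\le g\}.$$

Their total probability is at least $\frac3{128}\Pr(-g<X_1\le g)$.

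The interval $(-g,g]$ contains $g$ integers of the parity of $N_1$, and these are as close to zero as possible. No half-open interval of length $2g$ is therefore more likely to contain $X_1$. By Chebyshev's inequality, $|X_1|\le2\sqrt d$ with probability at least $3/4$. This range is covered by at most $1+2\sqrt d/g$ such intervals, so

$$\Pr(-g<X_1\le g)\ge\frac{3/4}{1+12\sqrt{d/k}}\ge\frac3{52}\,\rho_u(z,w).$$

The lemma follows, since $\frac12\cdot\frac13\cdot\frac3{128}\cdot\frac3{52}>\kappa$. □

For the rest of this subsection, set

$$\lambda=\tfrac13n^{-1/(2r)},\qquad\delta=\lambda^2,\qquad m=\lceil2^{20}n/\lambda\rceil.$$

**Lemma 4.** *For every $u$ there is a list $A(u)$ of $m$ comparisons with the following property for all targets $z$. Suppose a fraction $\varphi$ of the replies are lies, and let $w$ be a string contradicted by the fewest replies. If $\gamma=\max\{\lambda,4\varphi/\kappa\}$ is less than 1, then*

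$$H(w,z)\le\gamma^2H(u,z).$$

**Proof.** Draw the list independently from the distribution of Lemma 3. Consider a pair with $\rho=\rho_u(z,w)\ge\lambda$. By the Chernoff bound, it is separated fewer than $\kappa\rho m/2$ times with probability at most $e^{-\kappa\lambda m/8}<4^{-n}$. We can therefore fix a list for which this happens to no such pair.

Now let $z$ and $w$ be as in the statement. We may assume $w\ne z$. The reply to a separating comparison contradicts one of them, and each is contradicted at most $\varphi m$ times. Hence either $\rho<\lambda$ or $\kappa\rho m/2\le2\varphi m$. In both cases $\rho\le\gamma<1$, which gives the claim. □

Simply replacing $u$ by $w$ in every round would let one corrupt round destroy all earlier progress. Algorithm 2 prevents this by limiting the length of a step. The limit $R$ follows the length of the last accepted step, and is relaxed when a step is rejected.

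**Algorithm 2:** Search in $r$ rounds.

```
Let u be any string, and let R = 2n;
repeat r times
    Submit the list A(u);
    Let w be a string contradicted by the fewest replies of this round;
    Let s = H(u, w);
    if s ≤ R then
        u = w;  R = max{s, δR};      (accept)
    else
        R = R/δ;                     (reject)
    end
end
Return u;
```

**Lemma 5.** *Algorithm 2 withstands $L$ lies whenever $L\le\kappa\lambda rm/32$.*

**Proof.** Let $\varphi_j$ be the fraction of lies in round $j$, and put

$$\xi_j=\frac{4\varphi_j}{\kappa\lambda},\qquad \gamma_j=\lambda\max\{1,\xi_j\}.$$

Then $\sum_j\xi_j\le r/8$. Call round $j$ *good* if $\gamma_j\le1/2$, and *bad* otherwise. Let $b$ be the number of bad rounds.

Write $d=H(u,z)$, and use primes for values after a round. In a good round, Lemma 4 gives $H(w,z)\le\gamma_j^2d\le d/4$, so that $3d/4\le s\le5d/4$. We follow two quantities:

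$$\Phi=\max\{d,\delta R\},\qquad\psi=\min\{i\in\mathbb Z_{\ge0}:5d/4\le R\delta^{-i}\}.$$

Initially $\Phi\le n$ and $\psi=0$. There are three cases.

**Case A.** *The round is good and the step is accepted.* Here $d'\le\gamma_j^2d$ and $\delta R'=\max\{\delta s,\delta^2R\}\le\frac54\delta\Phi$. Hence

$$\Phi'\le2\gamma_j^2\Phi\le2\delta e^{2\xi_j}\Phi.$$

Also $R'\ge s\ge3d/4\ge3d'$, so $\psi'=0$.

**Case B.** *The round is good and the step is rejected.* Here $R<s\le5d/4$, so $\Phi'=\max\{d,R\}\le2\Phi$. Also $\psi\ge1$ and $\psi'=\psi-1$.

**Case C.** *The round is bad.* After a rejection, $\Phi'\le\Phi/\delta$ and $\psi'\le\psi$. After an acceptance, $d'\le d+s\le d+R$ and $R'\le R$, so $\Phi'\le2\Phi/\delta$. Using $R\le R'/\delta$, $s\le R'$ and $\delta\le1/9$, we also have

$$\tfrac54d'\le R\delta^{-\psi}+\tfrac54s\le R'\big(\delta^{-\psi-1}+\tfrac54\big)\le R'\delta^{-\psi-2}.$$

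Either way, $\Phi'\le2\Phi/\delta$ and $\psi'\le\psi+2$.

Since $\psi$ starts at zero and is never negative, Case B occurs at most $2b$ times. Relative to a factor of $2\delta$ per round, Case B loses a factor $\delta^{-1}$ and Case C loses $\delta^{-2}$. The final value of $\Phi$ is therefore at most

$$n\,(2\delta)^r\,\delta^{-4b}\exp\Big(2\sum_{j\text{ good}}\xi_j\Big).$$

In a bad round, $\xi_j>1/(2\lambda)\ge\ln(1/\lambda)$, and so $\delta^{-4}\le e^{8\xi_j}$. At the end, then,

$$d\le\Phi\le n(2\delta)^r\exp\Big(8\sum_j\xi_j\Big)\le n(2e\delta)^r=(2e/9)^r<1,$$

which means that $u=z$. □

**Proof of Theorem 3.** By Lemma 2, withstanding $L$ lies requires $L/T\le2\beta_K\le2/\sqrt K$. The upper bound follows from $K\ge n^{1/r}/2$.

For the lower bound, Algorithm 2 makes $T=rm$ comparisons and withstands $L=\lfloor\kappa\lambda T/32\rfloor$ lies. Since $\kappa\lambda T/32\ge4rn\ge8$,

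$$\frac LT\ge\frac78\cdot\frac{\kappa\lambda}{32}\ge2^{-20}n^{-1/(2r)}.\qquad\square$$

### 3.3. Unlimited rounds

Adaptation alone does not give a constant tolerance. An algorithm that compares only Hamming neighbours must ask about every bit at least $L+1$ times, so it has $L/T<1/n$. General comparisons do much better.

**Theorem 4.** *For all $n\ge2$ and $L\ge1$, some algorithm withstands $L$ lies with at most*

$$4L+14\sqrt{nL}+12n+4$$

*comparisons. Every algorithm that withstands $L$ lies needs at least $(4-O(1/n))L$ comparisons. Consequently,*

$$\tfrac14\le\varepsilon_\infty(n)\le\tfrac14+O(1/n).$$

The constant comes from the rate at which one string can be tested against all its rivals. The next lemma shows that this rate is at least $1/3$. The proof of the theorem will show that rivals at distance two prevent it from being appreciably larger.

**Lemma 6.** *For every $u$ there is a distribution on comparisons with $a\cdot u=1$ such that $\Pr(a\cdot w<0)\ge1/3$ for every $w\ne u$.*

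**Proof.** Take $u=\mathbf 1$. Divide $n$ slots into triples and a last group of size 1, 2 or 3, and assign the positions to the slots uniformly at random. Independently give each triple a uniform permutation of $(1,0,-1)$. Give the last group a single $1$, in a uniformly chosen slot, and zeros elsewhere. Then $a\cdot u=1$.

Let $I$ be the set of slots holding the positions where $w$ is $-1$. It is uniform among the sets of its size. We have $a\cdot w<0$ exactly when the entries in $I$ sum to at least 1.

Call a triple *cut* if one or two of its slots lie in $I$. A cut triple contributes a uniform element of $\{-1,0,1\}$ to the sum, and other triples contribute zero. If some triple is cut, the total from the triples is therefore symmetric, and is zero with probability $p_0\le1/3$. Given $I$, there are three cases.

**Case A.** *No triple is cut and $I$ misses the last group.* The probability that $a\cdot w<0$ is zero.

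**Case B.** *Some triple is cut and $I$ meets the last group.* The probability is at least $(1-p_0)/2+p_0/3\ge4/9$.

**Case C.** *Otherwise.* Either a cut triple or the last group gives probability at least $1/3$.

In Case A, $I$ is a non-empty union of triples. Exchanging any one of its slots for the first slot of the last group gives a set in Case B, from which $I$ can be recovered. Hence $\Pr(\mathrm B)\ge3\Pr(\mathrm A)$, and

$$\Pr(a\cdot w<0)\ge\tfrac13-\tfrac13\Pr(\mathrm A)+\tfrac19\Pr(\mathrm B)\ge\tfrac13.\qquad\square$$

Call a comparison *odd* if it has an odd number of non-zero entries. Such a comparison is never tied. The next proof moves through comparisons in small steps, in the spirit of Nowak's analysis of generalised binary search [15].

**Lemma 7.** *Let $\nu$ be a distribution on strings that gives no string probability more than $1/4$. Then some odd comparison $a$ satisfies*

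$$\tfrac14\le\nu\{w:a\cdot w<0\}\le\tfrac34.$$

**Proof.** Write $N(a)=\nu\{w:a\cdot w<0\}$, and suppose that $N(a)\notin[1/4,3/4]$ for all odd $a$. Taking $a=\mathbf e_i$ shows that each bit has a value of probability more than $3/4$. We may assume that these values form the string $\mathbf 1$.

We claim that $N(a)<1/4$ whenever $a\cdot\mathbf 1=1$. All such $a$ are odd, and we use induction on the number of negative entries. If there are none, then $a$ is some $\mathbf e_i$ and the claim holds. Otherwise choose $i,j$ with $a_i=1$ and $a_j=-1$, and set both entries to zero to obtain $a'$. Since

$$a\cdot w=a'\cdot w+w_i-w_j,$$

we can have $a\cdot w<0$ only if $a'\cdot w<0$ or $w_i=-1$. Thus $N(a)<1/2$, and our supposition forces $N(a)<1/4$.

However, under the distribution of Lemma 6, the mean of $N(a)$ is at least $(1-\nu(\mathbf 1))/3\ge1/4$. This is a contradiction. □

Let $\ell(w)$ be the number of replies so far that contradict $w$, and put $\ell(Q)=\sum_{w\in Q}\ell(w)$. Call $w$ *alive* if $\ell(w)\le L$. The target is always alive. For unrestricted questions, Spencer and Winkler [7] follow the total count of the three leading candidates. Algorithm 3 instead applies multiplicative weights [16] to sets of four.

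**Algorithm 3:** Search with unlimited rounds.

```
Let θ = sqrt(3n/(16L));
while at least four strings are alive do
    Give each set Q of four strings the weight exp(-θ ℓ(Q));
    Let ν be the law of a uniform member of a set drawn by weight;
    Make a comparison given by Lemma 7 for ν;
end
while at least two strings are alive do
    Make a comparison e_i that separates two alive strings;
end
Return the alive string;
```

**Proof of Theorem 4.** We first analyse Algorithm 3. By construction $\nu(w)\le1/4$ for all $w$, so Lemma 7 applies. Let $W$ be the total weight, which is initially at most $16^n\le e^{3n}$.

In an iteration of the first loop, fix either reply. Let $X$ be the number of members that it contradicts in a set drawn by weight. Lemma 7 gives $\mathrm EX\ge1$. By convexity, $e^{-\theta X}\le1-X(1-e^{-4\theta})/4$. The iteration therefore multiplies $W$ by at most

$$1-\frac{1-e^{-4\theta}}4\le\exp\Big(-\frac{\theta}{1+4\theta}\Big).$$

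After $t$ iterations, any set $Q$ of four alive strings has $e^{-\theta\ell(Q)}\le W$ and $\ell(Q)\le4L$. Hence

$$t\le(1+4\theta)\Big(\ell(Q)+\frac{3n}\theta\Big)\le\ell(Q)+16\theta L+\frac{3n}{\theta}+12n\le\ell(Q)+14\sqrt{nL}+12n.$$

In particular, the first loop ends. Apply this bound just before its last iteration, to a set $Q$ of four alive strings that includes all those surviving that iteration. From then on, every reply contradicts an alive member of $Q$. There are thus at most $4(L+1)-\ell(Q)$ further comparisons, which proves the stated total. Letting $L\to\infty$ gives $\varepsilon_\infty(n)\ge1/4$.

For the converse, obtain $w$ from $\mathbf 1$ by flipping a uniformly chosen pair of positions $i,j$. Fix a comparison $a$ with $P$ positive and $M$ negative entries, so that $a\cdot w=P-M-2(a_i+a_j)$.

If $P>M$, separating $w$ from $\mathbf 1$ requires $a_i+a_j\ge1$ and $P-M\le4$. There are then at most $n+4-2P$ zero entries, so the number of suitable pairs is at most

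$$\frac{P^2}2+P(n+4-2P)\le\frac{(n+4)^2}6.$$

If $P\le M$, separation requires $a_i+a_j\le-1$ and $M-P\le3$, and the same bound follows with $M$ in place of $P$. Every comparison therefore separates $w$ from $\mathbf 1$ with probability at most

$$q=\frac{(n+4)^2}{3n(n-1)}=\frac13+O(1/n).$$

Consider a possibly randomised algorithm with at most $T$ comparisons, where we may assume $T\ge L$. Choose the target from $\{\mathbf 1,w\}$ by a fair coin. The oracle answers the first $T-L$ comparisons as for $\mathbf 1$ and the rest as for $w$, except that it answers correctly once it has told $L$ lies.

For the target $\mathbf 1$, this plan needs at most $L$ lies. For the target $w$, it needs one lie for each of the first $T-L$ comparisons that separates the two strings. Under the plan these comparisons do not depend on $w$, so the expected number is at most $q(T-L)$. Whenever the number is at most $L$, the replies reveal nothing about the coin. The algorithm thus fails with probability at least

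$$\frac12\Big(1-\frac{q(T-L)}{L+1}\Big).$$

Withstanding $L$ lies therefore requires $T\ge L+(L+1)/q\ge(4-O(1/n))L$. □

Algorithm 3 makes only odd comparisons. Theorem 4 consequently remains true if the oracle may decide ties as it likes, without these counting as lies.

## 4. Conclusions

We have determined how the robustness of comparison-based search on OneMax depends on adaptation when the oracle chooses its lies. In one round, a majority vote over the winners of complementary pairs has the best possible threshold, although that threshold is only of order $1/\sqrt n$. With $r$ rounds the tolerance has order $n^{-1/(2r)}$, and with unlimited rounds it tends to $1/4$. Adaptation, which [2] shows to be unnecessary against a constant rate of random lies, is thus essential against a constant fraction of deliberate ones.

Algorithms 2 and 3 search through exponentially many candidates. We do not know whether their tolerances can be reached in polynomial time, or whether $O(\ln n)$ rounds suffice for every fixed fraction below $1/4$.
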